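# Minimum Density and Maximum Margin Hyperplanes for Data near Curves and Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed sample, the minimum density hyperplane tends to the maximum margin hyperplane as the bandwidth vanishes. We determine what these two separators estimate when the sample also grows, for data on or near a finite union of curves and surfaces. To each hyperplane we attach a *density profile*, which divides the density on the hyperplane among its $d$ degrees of freedom. For bandwidths of larger order than $\log n/n$ the minimum density hyperplane asymptotically minimises the total of this profile. For bandwidths of smaller order it minimises the largest value of the profile, as does the maximum margin hyperplane. At the critical order it minimises an explicit convex functional of the profile. The small bandwidth and large sample limits therefore need not commute. The two limiting hyperplanes can be nearly orthogonal, and margin maximisation can increase the density on the separator by a factor approaching $d$, but by no more. The limits agree if no component of the distribution is a curve or lies in a hyperplane.

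## 1. Introduction

This paper is concerned with the following question: *If the sample size grows while the bandwidth shrinks, which population quantity does the minimum density hyperplane minimise?*

The minimum density hyperplane (MDH) of Pavlidis, Hofmeyr and Tasoulis (2016) is the feasible hyperplane over which a Gaussian kernel density estimator has the smallest integral. Building on an argument of Tong and Koller (2000), they prove that on a fixed sample it converges to the maximum margin hyperplane (MMH) as the bandwidth $h$ tends to zero. It is tempting to conclude that both estimate the hyperplane of lowest population density. That conclusion exchanges the limits $h\to0$ and $n\to\infty$.

Existing large sample results assume a Lebesgue density. Ben-David et al. (2009) show that minimising the number of observations in a slab is consistent if its width shrinks more slowly than $n^{-1/2}$. They also show that the hard margin rule is consistent on the line, and ask about higher dimensions. Hofmeyr (2021) proves convergence to stationary points for an incremental MDH with a slowly decreasing bandwidth. However, data are often modelled as lying near sets of lower, and possibly unequal, dimension (Rinaldo and Wasserman, 2010; Arias-Castro, 2011). The MDH is well suited to such data, since it only requires densities of one-dimensional projections. We are not aware of earlier work on its limit, or that of the MMH, in this setting.

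We identify both limits. In the noiseless case every hyperplane has a profile $\lambda_1\ge\dots\ge\lambda_d\ge0$, whose sum is the density on the hyperplane. If $nh/\log n\to\kappa$, the MDH asymptotically minimises
$$
\sum_i\lambda_i\quad(\kappa=\infty),\qquad \sum_i g_\kappa(\lambda_i)\quad(0<\kappa<\infty),\qquad \lambda_1\quad(\kappa=0),
$$
where $g_\kappa$ is an explicit convex function. The MMH minimises $\lambda_1$. The reason is that a hyperplane can use all $d$ of its degrees of freedom to avoid points scattered in space, but only one to avoid points where it crosses a curve. The effect persists under noise of size $n^{-\beta}$ for every $\beta\in(0,1)$, and we determine its dependence on $\beta$.

Several ingredients have classical antecedents. The scale $\log n/n$ is that of maximal spacings (Janson, 1987), and $g_\kappa$ is a limit of the kind found for univariate kernel estimators by Deheuvels and Mason (1992). The profile is built from the lexicographically optimal base of Fujishige (1980). The mechanism by which a chain of subsets determines an extreme value is that of the nonhierarchical random energy model of Bolthausen and Kistler (2006). Our rank formula extends to curved sets a theorem of Lovász (1977) on generic hyperplane sections of flats. Its proof adapts the differentiation argument behind the classical trisecant lemma.

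Section 2 sets out the model and defines the profile. Section 3 gives the limit theorem and its consequences, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Problem Formulation

Fix $d\ge2$. For $\theta=(v,b)\in\mathcal S^{d-1}\times\mathbb R$ let $\ell_\theta(x)=v\cdot x-b$ and $H(\theta)=\{\ell_\theta=0\}$. Given observations $X_1,\dots,X_n$, put
$$
\hat I(\theta)=\frac1{nh}\sum_{i=1}^n\varphi\big(\ell_\theta(X_i)/h\big),\qquad \operatorname{margin}(\theta)=\min_i|\ell_\theta(X_i)|,
$$
where $\varphi$ is the standard normal density. An MDH minimises $\hat I$, and an MMH maximises the margin, over a compact feasible set $F_n$. We write w.h.p. for "with probability tending to one".

The set $F_n$ may depend on the data. We assume there is a compact set $F$ such that $K\subset F_n\subset U$ w.h.p., for every compact $K\subset\operatorname{Int}F$ and every open $U\supset F$. This covers the clustering constraint of Pavlidis et al. (2016), whose population version is
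$$
F=\{(v,b):|b-\mu_v|\le\alpha\sigma_v\},\qquad\alpha>0,\tag{1}
$$
with $\mu_v$ and $\sigma_v$ the mean and standard deviation of the projection onto $v$. Constraints arising from fixed labelled examples may be added.

### 2.1 Data near Curves and Surfaces

Let $M_1,\dots,M_J$ be connected, embedded, real analytic submanifolds of $\mathbb R^d$, with dimensions between $1$ and $d$. Those of dimension one are called *curves*, and we assume that no two curves share an arc. Let
$$
P=\sum_j f_j\,\mathrm{vol}_{M_j}
$$
be a probability measure, where $f_j\ge0$ is continuous with compact support in $M_j$. We observe $X_i=Y_i+\tau_nZ_i$. Here the $Y_i$ have law $P$, the $Z_i$ have a common compactly supported Lebesgue density, and all are independent. Either $\tau_n=n^{-\beta}$ with $0<\beta<1$, or $\tau_n=0$, in which case we set $\beta=1$.

For $x\in M_j$ let $v_x$ be the projection of $v$ onto the tangent space at $x$. A point of $H(\theta)\cap\operatorname{supp}f_j$ is *regular* if $v_x\ne0$. We call $\theta$ *transversal* if all such points are regular, for every $j$. The regular points are grouped into a set $E=E(\theta)$ of *pieces*, each with a mass $m_e$.

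- Each regular point $x$ of a curve is a piece, called a *crossing*. Its mass is $f_j(x)/\|v_x\|$.
- If $\dim M_j\ge2$, the regular points of $M_j$, if there are any, form a single piece. Its mass is the surface integral of $f_j(x)/\|v_x\|$ over these points.

By analyticity and compactness, $E$ is finite. Write $m(S)=\sum_{e\in S}m_e$, and similarly for other quantities indexed by pieces. The *density on the hyperplane* is $I(\theta)=m(E)$. For transversal $\theta$, the coarea formula identifies it with the density of $v\cdot Y$ at $b$. If $P$ has a Lebesgue density, it is the integral of that density over $H(\theta)$.

### 2.2 The Density Profile

Let $L_e$ be the affine hull of the manifold containing the piece $e$. For nonempty $T\subset E$, let $L_T$ be the affine hull of $\bigcup_{e\in T}L_e$. Set $\rho(T)=1$ if $T$ consists of a single crossing, and $\rho(T)=\dim L_T$ otherwise. For nonempty $S\subset E$ define
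$$
r(S)=\min_{\text{partitions }\mathcal T\text{ of }S}\ \sum_{T\in\mathcal T}\rho(T),\qquad r_\beta(S)=(1-\beta)d+\beta\,r(S),
$$
and put $r(\emptyset)=r_\beta(\emptyset)=0$. Appendix A shows that $r(S)$ is the dimension of a sum of linear subspaces, one for each piece in $S$. This gives the following lemma.

**Lemma 1.** *The functions $r$ and $r_\beta$ are nondecreasing and submodular. For nonempty $S$ we have $d_\beta\le r_\beta(S)\le d$, where $d_\beta=d-\beta(d-1)$.*

Suppose $I(\theta)<\infty$. Let $\Lambda$ be the least nondecreasing concave function on $[0,d]$ with $\Lambda(r_\beta(S))\ge m(S)$ for all $S\subset E$. The *density profile* $\lambda$ is its right derivative. It is a nonincreasing step function, bounded by $I/d_\beta$, with integral $I$. Its jumps lie in a fixed finite set, so its values depend continuously on the masses. Pieces of zero mass do not affect it. When $\beta=1$ it takes a constant value $\lambda_i$ on each interval $[i-1,i)$.

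The kernel enters through the functions
$$
\Psi(s)=\int_{\mathbb R}\big(1-e^{-s\varphi(z)}\big)\,dz,\qquad g_\kappa(\lambda)=\sup_{s>0}\frac{\lambda\Psi(s)-1/\kappa}{s}\quad(0<\kappa<\infty).
$$
We have $\Psi'(0)=1$, and
$$
D(s):=\Psi(s)-s\Psi'(s)=\int_{\mathbb R}\big(1-(1+s\varphi)e^{-s\varphi}\big)\,dz
$$
increases strictly and continuously from $0$ to $\infty$. For $\lambda>0$, differentiation gives $g_\kappa(\lambda)=\lambda\Psi'(s)$, where $D(s)=1/(\kappa\lambda)$. Thus $g_\kappa$ is convex, strictly increasing and unbounded, with $g_\kappa(0)=0$. The population criteria are
$$
G_\infty=I,\qquad G_\kappa=\int_0^dg_\kappa(\lambda(t))\,dt,\qquad G_0=\lambda(0)=\max_{S\ne\emptyset}\frac{m(S)}{r_\beta(S)}.
$$
All are set to $0$ if $E$ is empty, and to $\infty$ if $I=\infty$. Jensen's inequality and the bound on $\lambda$ give
$$
I/d\le G_0\le I/d_\beta,\qquad d\,g_\kappa(I/d)\le G_\kappa\le d\,g_\kappa(I/d_\beta).\tag{2}
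$$

The next lemma describes the profile through a chain of sets. The construction is that of Fujishige (1980).

**Lemma 2.** *Suppose all masses are positive and finite. There are sets $\emptyset=S_0\subsetneq\dots\subsetneq S_k=E$ and numbers $0<c_1<\dots<c_k$ such that, writing $c_e=c_i$ for $e\in S_i\setminus S_{i-1}$,*
$$
\sum_{e\in S}c_em_e\le r_\beta(S)\quad\text{for all }S,\text{ with equality for each }S_i.
$$
*Moreover, for $0<\kappa<\infty$ we have $G_\kappa=\sum_em_e\Psi'(s_e)$, where $D(s_e)=c_e/\kappa$.*

**Proof.** Let $c_i$ be the minimum of $(r_\beta(S)-r_\beta(S_{i-1}))/m(S\setminus S_{i-1})$ over $S\supsetneq S_{i-1}$, and let $S_i$ be a maximal minimiser. The same ratio at $S_{i+1}$ exceeds $c_i$ and is a weighted average of $c_i$ and $c_{i+1}$. Hence $c_{i+1}>c_i$. By minimality and submodularity,
$$
c_i\,m\big((S\cap S_i)\setminus S_{i-1}\big)\le r_\beta\big(S_{i-1}\cup(S\cap S_i)\big)-r_\beta(S_{i-1})\le r_\beta(S\cap S_i)-r_\beta(S\cap S_{i-1}).
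$$
Summing over $i$ gives the inequality, and the equalities hold by construction.

Since $c_e\le c_i$ on $S_i$ and $c_e>c_i$ elsewhere, it follows that
$$
m(S)-m(S_i)\le\big(r_\beta(S)-r_\beta(S_i)\big)/c_i\quad\text{for all }S.
$$
Therefore $\Lambda$ is the polygon through the points $(r_\beta(S_i),m(S_i))$, continued horizontally. Its $i$th side has slope $1/c_i$ and horizontal length $c_i\,m(S_i\setminus S_{i-1})$. This gives the formula for $G_\kappa$. ∎

## 3. Large Sample Limits

The main result is Theorem 5, which shows that $G_\kappa$ is the criterion minimised in the limit. It rests on two local results, proved in Appendices B and C. Throughout, $h=h_n$ is deterministic, $h\to0$ and $nh/\log n\to\kappa\in[0,\infty]$. For $y>0$ write
$$
w(y)=\frac{\log n}{2ny}.
$$

The first lemma limits what can be achieved near an arbitrary hyperplane.

**Lemma 3.** *Let $\theta_0$ be arbitrary.*

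*(a) If $\kappa>0$ and $0<y<G_\kappa(\theta_0)$, there is a neighbourhood of $\theta_0$ throughout which, w.h.p., $\hat I>y$.*

*(b) If $0<y<G_0(\theta_0)$, there are $c>0$ and a neighbourhood of $\theta_0$ in which, w.h.p., every hyperplane has at least $c\log n$ observations within distance $w(y)$.*

The second shows that these bounds are attained near transversal hyperplanes.

**Lemma 4.** *Let $U$ be a neighbourhood of a transversal $\theta_0$.*

*(a) If $\kappa>0$ and $y>G_\kappa(\theta_0)$, then w.h.p. some $\theta\in U$ has $\hat I(\theta)<y$.*

*(b) If $y>G_0(\theta_0)$, then w.h.p. some $\theta\in U$ has margin at least $w(y)$. When $\kappa=0$ it can be chosen so that also $nh\hat I(\theta)\le C\varphi(w(y)/h)\log n$, for a constant $C$.*

To combine them we require that tangent and boundary hyperplanes do not lower the infimum of the criterion:
$$
G_\kappa^\star:=\inf_FG_\kappa=\inf\{G_\kappa(\theta):\theta\in\operatorname{Int}F\text{ is transversal}\}<\infty.\tag{T$_\kappa$}
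$$
The transversal hyperplanes form an open set on which $G_\kappa$ is continuous (Appendix B). So (T$_\kappa$) holds whenever $F$ is the closure of its nonempty interior and some minimiser of $G_\kappa$ is transversal. Tangencies elsewhere in $F$ are allowed.

**Theorem 5.** *Assume* (T$_\kappa$). *Then $\arg\min_FG_\kappa$ is nonempty, and the following limits hold in probability.*

*(i) The distance from the MDH to $\arg\min_FG_\kappa$ tends to zero.*

*(ii) If $\kappa>0$, then $\min_{F_n}\hat I\to G_\kappa^\star$.*

*(iii) If $\kappa=0$, the distance from the MMH to $\arg\min_FG_0$ also tends to zero, and*
$$
\frac{\log n}{2n\,\max_{F_n}\operatorname{margin}}\to G_0^\star .
$$

**Proof.** Let $U$ be an open set containing $\arg\min_FG_\kappa$. At each $\theta_0\in F\setminus U$, apply Lemma 3 with a level strictly between $G_\kappa^\star$ and $G_\kappa(\theta_0)$. Finitely many of the resulting neighbourhoods cover $F\setminus U$, and w.h.p. they cover $F_n\setminus U$. Let $y>G^\star_\kappa$ be no larger than any of their levels, and choose $y'\in(G_\kappa^\star,y)$. By (T$_\kappa$), Lemma 4 applies at level $y'$ within a compact subset of $\operatorname{Int}F$. It provides, w.h.p., a hyperplane $\theta'\in F_n$.

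If $\kappa>0$, then $\hat I(\theta')<y'<y<\hat I(\theta)$ for all $\theta\in F_n\setminus U$. If $\kappa=0$, every such $\theta$ has margin at most $w(y)<w(y')$, and satisfies $nh\hat I(\theta)\ge c\,\varphi(w(y)/h)\log n$. Hence
$$
\frac{\hat I(\theta')}{\hat I(\theta)}\le\frac Cc\exp\Big\{-\frac{w(y')^2-w(y)^2}{2h^2}\Big\}\to0 .
$$
So w.h.p. every MDH lies in $U$, and when $\kappa=0$ so does every MMH. If the set of minimisers were empty, the choice $U=\emptyset$ would give a contradiction.

The limits of the optimal values follow by letting $y'$ decrease to $G_\kappa^\star$ and, if $G_\kappa^\star>0$, applying Lemma 3 over all of $F$ at levels below $G_\kappa^\star$. ∎

### 3.1 Agreement of the Limits

The criteria have the same minimisers when the profile of every hyperplane is constant.

**Corollary 6.** *Suppose that no $M_j$ is a curve or lies in a hyperplane, and assume* (T$_\infty$). *Then the MMH, and the MDH for every bandwidth sequence $h_n\to0$, approach $\arg\min_FI$ in probability. If $\min_FI>0$, the maximum margin is asymptotic in probability to $d\log n/(2n\min_FI)$.*

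**Proof.** Here $r_\beta(S)=d$ for every nonempty $S$. Hence $G_0=I/d$ and $G_\kappa=d\,g_\kappa(I/d)$. Apply Theorem 5 along subsequences on which $nh/\log n$ converges in $[0,\infty]$. ∎

The special case of a Lebesgue density is the analogue, for hyperplanes with a free offset, of the question of Ben-David et al. (2009). Note that intrinsic dimension plays no role in the corollary. A surface spanning $\mathbb R^{100}$ has the same constant $d=100$ as a full-dimensional distribution.

### 3.2 Disagreement of the Limits

In the noiseless case, the definition of $r$ gives
$$
G_0(\theta)=\max\Big\{\max_{\text{crossings }e}m_e,\ \max_L\frac{I_L(\theta)}{\dim L}\Big\}.
$$
Here $L$ ranges over affine subspaces of positive dimension, and $I_L$ is the contribution to $I$ of the components contained in $L$.

As an illustration, take the unit circle with angular density $(1-\frac14\cos2\vartheta+\frac12\cos3\vartheta)/(2\pi)$. This distribution has mean zero. For the diameter at angle $\vartheta\in[-\pi/2,\pi/2]$,
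$$
2\pi I=2-\tfrac12\cos2\vartheta,\qquad 2\pi G_0=1-\tfrac14\cos2\vartheta+\tfrac12|\cos3\vartheta|.
$$
The first is minimised only at $0$, and the second only at $\pm\pi/6$. For small $\alpha$ in (1), the MDH with bandwidth $n^{-1/5}$ and the MMH therefore settle about thirty degrees apart.

The next result gives the largest possible discrepancy. The factor $d/d_\beta$ equals $d$ without noise, and exceeds one for every $\beta>0$.

**Proposition 7.** *For every $\kappa$, each minimiser $\theta$ of $G_\kappa$ on $F$ satisfies $I(\theta)\le(d/d_\beta)\inf_FI$.*

*Conversely, let $F$ be given by (1) with $0<\alpha\le1$, and let $1<c<d/d_\beta$ and $\delta>0$. There is a distribution satisfying* (T$_0$) *and* (T$_\infty$) *for which all minimisers of $I$ lie within $\delta$ of the hyperplane $\{x_1=0\}$, while all minimisers of $G_0$ lie within $\delta$ of $\{x_2=0\}$ and have $I\ge(c-\delta)\min_FI$.*

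**Proof.** The bound follows from (2). For the converse, decrease $\delta$ until $c-\delta>1$ and $(1-\delta)/d_\beta>c/d$. Write $H_i=\{x_i=0\}$, and consider three measures with continuous, compactly supported densities.

- $P_0$ is the probability measure with density proportional to $|x_1x_2|(1-\|x\|^2)_+$.
- $P_1$ is carried by the line $\{(t,\frac12,0,\dots,0)\}$, with density $1$ at $t=0$.
- $P_2$ has a Lebesgue density supported within distance $\frac14$ of $(\frac12,0,\dots,0)$, with integral $c$ over $H_2$.

Let $P=(1-\eta')P_0+\eta(P_1+P_2)$, with $\eta'$ chosen to give total mass one. Choose small neighbourhoods $U_i$ of the two parameterisations of $H_i$, independent of $\eta$ and of radius less than $\delta$. They can be taken to consist of transversal hyperplanes, with
$$
G_0\ge\eta(1-\delta)/d_\beta\ \text{ on }U_1,\qquad I\ge\eta(c-\delta)\ \text{ on }U_2.
$$
We also have $I(H_1)=\eta$ and $G_0(H_2)=\eta c/d$.

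For small $\eta$, $U_1\cup U_2\subset\operatorname{Int}F$ and $F\subset\{|b|\le b_0\}$, with $b_0<1$ fixed. On the latter set, the contribution of $P_0$ to $I$ is continuous and vanishes only at $H_1$ and $H_2$. So on $F\setminus(U_1\cup U_2)$ both $I$ and $G_0\ge I/d$ stay bounded away from zero as $\eta\to0$. For small $\eta$, all near-minimisers of $I$ therefore lie in $U_1$, and all near-minimisers of $G_0$ lie in $U_2$. Every assertion follows. ∎

## 4. Conclusions

We identified the large sample limit of the minimum density hyperplane in every vanishing bandwidth regime, and that of the maximum margin hyperplane, for data near curves and surfaces. Margin maximisation minimises the largest density per degree of freedom. It can therefore avoid one thin filament at the cost of cutting almost $d$ times as much diffuse mass. Bandwidths of larger order than $\log n/n$, including the usual order $n^{-1/5}$, remove this distortion.

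The results concern global optimisers in fixed dimension, and do not include rates of convergence. Analyticity and Condition (T$_\kappa$) are used in the proofs, and we have not determined the limits without them.

## Appendix A. Proof of Lemma 1

All three appendices work near a fixed $\theta_0$, with $E=E(\theta_0)$. After a rigid motion, $H(\theta_0)=\{x_d=0\}$. Write $\bar x=(1,x_1,\dots,x_{d-1})$. Nearby hyperplanes are $H_a=\{x_d=a\cdot\bar x\}$ for small $a\in\mathbb R^d$, and $\ell_a$ denotes the signed distance to $H_a$. A property holds for *generic* $a$ if it holds outside a proper analytic subset of a small ball about $0$.

An *arc* is an analytic map $\gamma:(-t_0,t_0)\to\mathbb R^d$ with last coordinate $t$ and bounded derivative. For small $a$ it meets $H_a$ at a unique time $t_\gamma(a)$, which is analytic in $a$. By implicit differentiation, the gradient of $t_\gamma$ is a nonzero multiple of $\bar x$, where $x$ is the intersection point. So arcs whose intersection points are affinely independent have linearly independent differentials $dt_\gamma$.

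The following lemma shows that the intersection points can be persistently dependent only if the arcs themselves lie in a common affine subspace.

**Lemma 8.** *Take finitely many arcs, no two of which coincide near $t=0$. Let $q-1$ be the dimension of the affine hull of their intersection points with a generic $H_a$. Then the arcs can be partitioned into blocks whose weights sum to $q$. Here a singleton has weight $1$, and the weight of any other block is the dimension of the affine hull of its arcs.*

**Proof.** In $\mathbb R^{d+1}$ put $\xi_i=(1,\gamma_i(t_i(a)))$ and $\xi_i'=(0,\gamma_i'(t_i(a)))$. For a set $S$ of arcs, let $U_S$ be the span of the $\xi_i$, $i\in S$. Let $W_S$ be the span of all the vectors $(1,\gamma_i(t))$, $i\in S$. The dimensions of the $U_S$ are constant for generic $a$. No $\xi_i'$ lies in any $U_S$, since the arcs are not tangent to $H_a$. Call a nonempty set $S$ *tight* if $\dim W_S=\dim U_S+1$. Equivalently, $W_S=U_S+\mathbb R\xi_i'$ for some, and then every, $i\in S$.

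We claim that every minimal dependent set $S=\{0,\dots,k\}$ is tight. First, $k\ge2$. Otherwise two intersection points would agree for all $a$, and taking $a=(t,0,\dots,0)$ would show that the two arcs coincide.

Near a generic $a$ we have $\xi_0=\sum_{i=1}^kp_i\xi_i$, with nonvanishing analytic coefficients $p_i$. The differentials $dt_1,\dots,dt_k$ are independent. Differentiating in a direction that changes only $t_i$ among $t_1,\dots,t_k$ shows that $p_i\xi_i'\in U_S+\mathbb R\xi_0'$. Hence
$$
W(a)=U_S+\mathbb R\xi_i'
$$
is the same space for all $i\in S$.

This space has basis $\xi_1,\dots,\xi_k,\xi_1'$. In any direction with $dt_1=0$, the derivatives of all these vectors lie in $W(a)$. The differential of $a\mapsto W(a)$, as a map into the Grassmannian, therefore vanishes on $\ker dt_1$. Likewise it vanishes on $\ker dt_2$, and these two kernels span $\mathbb R^d$. Thus $W(a)$ is locally constant. It contains $(1,\gamma_i(t))$ for $t$ in an interval, and so for all $t$ by analyticity. This proves the claim.

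The union of two intersecting tight sets is tight, as is seen by using $\xi_i'$ for a common element $i$. Take as blocks the maximal tight sets and the remaining singletons. Every minimal dependent set lies within one block, so the spaces $U_S$ of the blocks form a direct sum. The weight of each block is $\dim U_S$, and the result follows. ∎

A *patch* at a regular point of a $k$-dimensional $M_j$ is an analytic parameterisation $\chi(z,t)$ of a neighbourhood of that point in $M_j$, with last coordinate $t$ and bounded derivatives. Its domain is $(-1,1)^{k-1}\times(-t_0,t_0)$. Patches exist by the implicit function theorem. For small $a$, a patch meets $H_a$ in an analytic graph over $(-1,1)^{k-1}$. A patch of a curve is an arc.

For a crossing $e$, let $A_e(a)$ be the point at which its arc meets $H_a$. For any other piece let $A_e(a)=L_e\cap H_a$. Put
$$
V_e(a)=\operatorname{span}\{\bar x:x\in A_e(a)\},\qquad V_S(a)=\sum_{e\in S}V_e(a).
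$$

**Lemma 9.** *For generic $a$, we have $\dim V_S(a)=r(S)$ for all $S\subset E$. Moreover, any given patch of a piece $e$ meets a generic $H_a$ in a set with affine hull $A_e(a)$.*

**Proof.** We have $\dim V_T(a)\le\rho(T)$, because $L_T\not\subset H_a$. Hence $\dim V_S(a)\le r(S)$.

By analytic continuation, a patch of $e$ has affine hull $L_e$. If the patch has dimension at least two, it contains infinitely many distinct arcs with this affine hull. To see this, choose points $\chi(z_i,t_i)$ spanning $L_e$, with distinct $t_i$. Then take the arcs $\chi(\tanh p(t),t)$, where $\tanh$ acts coordinatewise and $p$ is any polynomial map with $\tanh p(t_i)=z_i$.

Given $S$, take the arc of each crossing in $S$, and $d+1$ such arcs from one patch of each other piece in $S$, all distinct. Lemma 8 partitions these arcs into at most $q\le d$ blocks. Assign each crossing to the block containing its arc. Assign each other piece to a block containing at least two of its arcs. If $T$ is the nonempty set of pieces assigned to a block, then $\rho(T)$ is at most the weight of that block. Therefore
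$$
r(S)\le q\le\dim V_S(a)
$$
for generic $a$. The case $S=\{e\}$ gives the second assertion. ∎

Lemma 1 follows, since the dimension of a sum of subspaces is nondecreasing and submodular in $S$, and so is the indicator that $S$ is nonempty.

## Appendix B. Proof of Lemma 3

We first separate the contributions of the pieces. For a piece $e$ of $M_j$, let $P_e=\zeta_ef_j\,\mathrm{vol}_{M_j}$. Here $\zeta_e:M_j\to[0,1]$ is continuous, with compact support covered by finitely many patches of $e$. For a crossing we use a single arc, and different crossings of the same curve receive disjoint arcs. Thus $\sum_eP_e\le P$.

Let $\nu_e^\theta$ be the measure on $M_j\cap H(\theta)$ with surface density $\zeta_ef_j/\|v_x\|$. A change of variables in the patches shows that, near $\theta_0$, these measures disintegrate $P_e$ with respect to $b$ and are weakly continuous in $\theta$. In particular their total mass $I_e(\theta)$ is continuous. The cutoffs can be chosen so that $I_e(\theta_0)$ exceeds any given number below $m_e$.

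If $\theta_0$ is transversal, we take $\zeta_e=1$ near the piece. Then $I_e(\theta_0)=m_e$, and $\sum_eP_e=P$ near $H(\theta_0)$. Nearby hyperplanes are transversal, and their pieces have masses $I_e(\theta)$ and the same ranks. This proves the continuity of $G_\kappa$ stated in Section 3.

Give observation $i$ the label $e$ with probability $(dP_e/dP)(Y_i)$, and no label with the remaining probability. Let $P_{e,n}(A)$ be the probability that an observation lies in $A$ and has label $e$. Under $P_{e,n}$, the density of $\ell_\theta$ at a small value $s$ is $\mathbb E\,I_e(v,b+s-\tau_nv\cdot Z)$. Consequently, for any $\epsilon>0$ there is $t_1>0$ such that, for small $a$ and large $n$,
$$
\text{the density of }\ell_a\text{ under }P_{e,n}\text{ is within }\epsilon\text{ of }I_e(\theta_0)\text{ on }(-t_1,t_1).\tag{3}
$$

The next lemma bounds the number of hyperplanes that the pieces in $S$ can distinguish. From now on, $C$ denotes constants independent of $n$, $a$ and $a'$.

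**Lemma 10.** *Let $S\ne\emptyset$ and $\delta>0$. Every sufficiently small ball $B$ about $0$ contains a set $N$ of at most $Cn^{r_\beta(S)}$ points with the following property. For each $a\in B$ there is $a'\in N$ such that*
$$
|\ell_a(x)|\le(1+\delta)|\ell_{a'}(x)|+C/n\qquad\text{for all }x\in\textstyle\bigcup_{e\in S}\operatorname{supp}P_{e,n}.
$$

**Proof.** Take a partition of $S$ attaining $r(S)$. For a part $T$ that is a single crossing, take its arc. For any other part, take $\rho(T)$ parallel lines in $L_T$ that cross $H(\theta_0)$ at affinely independent points. Let $A_T(a)$ be the affine hull of the points where these arcs meet $H_a$. It is the crossing point in the first case, and $L_T\cap H_a$ in the second.

The $r(S)$ intersection times are Lipschitz in $a$. Divide $B$ into $O(n^{(1-\beta)d})$ cells of diameter at most $n^{\beta-1}$. Divide each cell into $O(n^{\beta r(S)})$ subcells on which every intersection time varies by at most $1/n$. Let $N$ contain one point of each nonempty subcell.

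Suppose $a$ and $a'$ share a subcell. Then $\ell_a=O(1/n)$ at the points spanning $A_T(a')$, and hence on bounded subsets of $A_T(a')$. Every $x\in\operatorname{supp}P_{e,n}$ with $e\in T$ is within $C(|\ell_{a'}(x)|+\tau_n)$ of some $x'\in A_T(a')$. Since $\tau_n\|a-a'\|\le1/n$,
$$
|\ell_a(x)-\ell_{a'}(x)|\le|\ell_a(x')|+C\|a-a'\|\,\|x-x'\|\le C/n+C\|a-a'\|\,|\ell_{a'}(x)|.
$$
It remains to take $B$ small enough that $C\operatorname{diam}B\le\delta$. ∎

We now prove Lemma 3. Discard the pieces of zero mass. Replace the remaining masses by strictly smaller, positive, finite numbers, again denoted $m_e$, for which the relevant criterion still exceeds $y$. This is possible by continuity, or by (2) if $I(\theta_0)=\infty$. We can then arrange that the densities in (3) are at least $m_e$.

**Proof of (a).** Let $\hat I_e$ be the contribution to $\hat I$ of the observations with label $e$. Fix a nonempty set $S$, numbers $s_e>0$, and $\epsilon>0$. We claim that w.h.p., throughout a small ball,
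$$
\sum_{e\in S}s_e\hat I_e(a)\ge\sum_{e\in S}m_e\Psi(s_e)-r_\beta(S)/\kappa-\epsilon.\tag{4}
$$
Apply Lemma 10, and put $h'=h/(1+\delta)^2$. Then $\ell_a^2\le(1+\delta)^4\ell_{a'}^2+C/n^2$ on the relevant supports. Since $nh\to\infty$, this gives $\varphi(\ell_a/h)\ge(1-o(1))\varphi(\ell_{a'}/h')$ uniformly. Define
$$
\Xi(a')=\sum_{e\in S}s_e\sum_{i\text{ with label }e}\varphi\big(\ell_{a'}(X_i)/h'\big),\qquad A=\sum_{e\in S}m_e\Psi(s_e).
$$
Independence, the inequality $1-x\le e^{-x}$, and (3) give $\mathbb E\,e^{-\Xi(a')}\le e^{-nh'(A-o(1))}$. By Markov's inequality,
$$
\Pr\big\{\Xi(a')\le nh'(A-\delta)-r_\beta(S)\log n\big\}\le n^{-r_\beta(S)}e^{-nh'(\delta-o(1))}.
$$
A union bound over $N$, with $\delta$ small, proves (4).

If $\kappa=\infty$, take $S=E$ and all $s_e=s$. Since $\Psi(s)/s\to1$ as $s\to0$, the result follows by choosing $s$ and then $\epsilon$ small.

If $\kappa<\infty$, take the chain and the numbers $s_e$ of Lemma 2. Write $s_1<\dots<s_k$ for the values of $s_e$ on successive layers. We have $r_\beta(S_i)/\kappa=\sum_{e\in S_i}m_eD(s_e)$, so (4) becomes
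$$
R_i:=\sum_{e\in S_i}s_e\big(\hat I_e-m_e\Psi'(s_e)\big)\ge-\epsilon.
$$
With $R_0=0$ and $1/s_{k+1}=0$, summation by parts gives
$$
\hat I-G_\kappa\ge\sum_i\frac{R_i-R_{i-1}}{s_i}=\sum_iR_i\Big(\frac1{s_i}-\frac1{s_{i+1}}\Big)\ge-\frac\epsilon{s_1}.
$$
Taking $\epsilon$ small completes the proof. ∎

**Proof of (b).** Choose $S$ and $\delta,\eta>0$ with $m(S)/(y(1+2\delta))\ge r_\beta(S)+3\eta$, and apply Lemma 10. For $a'\in N$, count the observations that have a label in $S$ and satisfy $|\ell_{a'}|\le w(y)/(1+2\delta)$. This count is binomial with mean at least $(r_\beta(S)+3\eta)\log n$. For any $s>0$, the probability that it is below $c\log n$ is at most
$$
n^{\,sc-(1-e^{-s})(r_\beta(S)+3\eta)}.
$$
With $s$ large and then $c$ small, this is at most $n^{-r_\beta(S)-\eta}$. Take a union bound over $N$. For large $n$, the observations counted for $a'$ lie within $w(y)$ of every hyperplane that $a'$ represents. ∎

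## Appendix C. Proof of Lemma 4

Now $\theta_0$ is transversal. If $\kappa=\infty$, then (3) shows that $\hat I(\theta_0)$ has mean $I(\theta_0)+o(1)$ and variance $O(1/(nh))$. This proves (a) in that case.

In the other cases, replace the masses by strictly larger numbers, again denoted $m_e$, for which the relevant criterion remains below $y$. Put $n'=n+n^{2/3}$. Embed the sample, w.h.p., in a Poisson sample of mean size $n'$. The points with different labels then form independent Poisson processes, with intensities $n'P_{e,n}$. We can arrange that, for small $a$ and large $n$:

- every observation with $|\ell_a|<t_1$ has a label;
- the values of $\ell_a$ at points with label $e$ have intensity at most $nm_e$ on $(-t_1,t_1)$.

Choose a closed cube $Q$ of such parameters $a$, inside $U$, on which Lemma 9 holds for all the patches in use. Put $Q_n=Q\cap n^{-1}\mathbb Z^d$. For $a\in Q$, every proper affine subspace of $A_e(a)$ is $\nu_e^a$-null. This follows from Lemma 9, since a nonzero analytic function on a cube has a null zero set.

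Let $w$ be any sequence of exact order $\log n/n$, and write $\Sigma_a=\{|\ell_a|\le w\}$. For $\Delta\in\mathbb R^d$ define
$$
\|\Delta\|_{e,a}=\|\operatorname{proj}_{V_e(a)}\Delta\|+\tau_n\|\Delta\|.
$$
The following lemma shows that slabs which are far apart in this sense share little of the piece $e$.

**Lemma 11.** *Uniformly over $a,a'\in Q$ with $\|a'-a\|_{e,a}>w\log n$, we have $P_{e,n}(\Sigma_a\cap\Sigma_{a'})=o(w)$.*

**Proof.** By compactness it suffices to consider a sequence of such pairs with $a\to a_*$, and we may pass to further subsequences. Write $\Delta=a'-a$.

Project onto $H_a$ along the tangent at $A_e(a)$ if $e$ is a crossing, and along a fixed transversal direction in $L_e$ otherwise. For an observation $X=Y+\tau_nZ\in\Sigma_a$ with label $e$, this gives
$$
\bar X=\bar Y'+\tau_n(0,R_aZ)+O(w+\tau_n^2),\qquad Y'\in A_e(a),\quad Y'=Y+o(1).\tag{5}
$$
Here $R_a:\mathbb R^d\to\mathbb R^{d-1}$ is linear, onto, and continuous in $a$. For a crossing, we have used that $Y$ is within $O(w+\tau_n)$ of $A_e(a)$ along the curve, so its projection is within $O(w^2+\tau_n^2)$ of $A_e(a)$.

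We may assume that
$$
\frac{\operatorname{proj}_{V_e(a)}\Delta}{\|\Delta\|_{e,a}}\to p,\qquad\frac{\tau_n\Delta}{\|\Delta\|_{e,a}}\to q.
$$
Then $\|p\|+\|q\|=1$ and $p\in V_e(a_*)$. Also $q\perp V_e(a_*)$, because $\tau_n\to0$. On $\Sigma_a\cap\Sigma_{a'}$ we have $\Delta\cdot\bar X=O(w)$. Dividing by $\|\Delta\|_{e,a}$ and using (5), we obtain
$$
p\cdot\bar Y+q\cdot(0,R_{a_*}Z)=o(1).\tag{6}
$$

Restrict the law of $(Y,Z)$ to the event that the label is $e$ and $X\in\Sigma_a$, and divide it by $2w$. By weak continuity of the slices, this measure converges weakly to $\nu_e^{a_*}\otimes\operatorname{law}(Z)$. By the portmanteau theorem, it is enough to show that the zero set of the left side of (6) is null for this limit.

If $q\ne0$, then $q$ is not a multiple of $(1,0,\dots,0)$, since it is orthogonal to some $\bar x$. The second term in (6) is then a nonzero linear function of $Z$, and $Z$ has a density. If $q=0$, then $p\neq0$, and the equation $p\cdot\bar Y=0$ defines a proper, possibly empty, affine subspace of $A_e(a_*)$. In both cases the zero set is null. ∎

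The next lemma shows that events which are individually rare occur together at some hyperplane, provided their exponents respect the ranks. An event is *decreasing* if it is preserved by deleting points.

**Lemma 12.** *Let $u_e\ge0$ satisfy $u(S)<r_\beta(S)$ for every nonempty $S$. For $a\in Q_n$ and $e\in E$, let $\mathcal E_{a,e}$ be a decreasing event determined by the Poisson points with label $e$ in $\Sigma_a$. Suppose $\Pr(\mathcal E_{a,e})\ge n^{-u_e}$. Then w.h.p. the event $\mathcal E_a=\bigcap_e\mathcal E_{a,e}$ occurs for some $a\in Q_n$.*

**Proof.** Let $W$ be the average of $\mathbf 1_{\mathcal E_a}/\Pr(\mathcal E_a)$ over $Q_n$. Since $\mathbb EW=1$, it suffices to show that $\mathbb EW^2\le1+o(1)$. By independence of the labels, $\mathbb EW^2$ is the average over pairs $a,a'$ of $\prod_eK_e$, where
$$
K_e=\frac{\Pr(\mathcal E_{a,e}\cap\mathcal E_{a',e})}{\Pr(\mathcal E_{a,e})\Pr(\mathcal E_{a',e})}\le\min\{n^{u_e},\exp(\omega_e)\},\qquad\omega_e=n'P_{e,n}(\Sigma_a\cap\Sigma_{a'}).
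$$
The first bound is immediate. For the second, let $\mathcal E'$ be the event that $\mathcal E_{a,e}$ holds after the points in $\Sigma_{a'}$ are deleted. It contains $\mathcal E_{a,e}$ and is independent of $\mathcal E_{a',e}$. Moreover $\Pr(\mathcal E_{a,e})\ge\exp(-\omega_e)\Pr(\mathcal E')$, by considering the event that the overlap has no point with label $e$.

Fix $a$, and classify the points $a'$ according to the set
$$
S=\{e:\|a'-a\|_{e,a}\le w\log n\}.
$$
By Lemma 11, $\omega_e=o(\log n)$ for $e\notin S$. Hence $\prod_eK_e\le n^{u(S)+o(1)}$.

Suppose $S\ne\emptyset$. The operator $\sum_{e\in S}\operatorname{proj}_{V_e(a)}$ is continuous on $Q$ and has constant rank $r(S)$, by Lemma 9. Its positive eigenvalues are therefore bounded below. It follows that
$$
\|\operatorname{proj}_{V_S(a)}(a'-a)\|\le Cn^{-1}\log^2n.
$$
We also have $\|a'-a\|\le Cn^{\beta-1}\log^2n$, which is trivial when $\beta=1$. Comparing volumes, at most
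$$
n^{\beta(d-r(S))+o(1)}=n^{d-r_\beta(S)+o(1)}
$$
points of $Q_n$ satisfy both bounds. Since $|Q_n|$ has order $n^d$, their contribution to the average is at most $n^{u(S)-r_\beta(S)+o(1)}$, which tends to zero.

Suppose $S=\emptyset$, and put $\omega=\sum_e\omega_e=o(\log n)$. Then $\prod_eK_e\le\exp(\omega)\le1+n^{o(1)}\omega$. A given point belongs to $\Sigma_{a'}$ for a fraction $O(w)$ of the $a'\in Q_n$, as is seen by varying the first coordinate of $a'$. The average of $\omega$ is therefore $O(nw^2)=n^{-1+o(1)}$, and these pairs contribute at most $1+o(1)$. All the bounds are uniform in $a$. ∎

It remains to control the observations outside the slab when $\kappa<\infty$. Put $w_0=\log n/n$. By Chernoff's inequality and a union bound, the following holds w.h.p. for all $a\in Q_n$: each subinterval of $(-t_1,t_1)$ of length at most $w_0$ contains at most $C\log n$ of the values $\ell_a(X_i)$. Since $h=O(w_0)$, for large $n$ this gives
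$$
\sum_{i:\,X_i\notin\Sigma_a}\varphi\Big(\frac{\ell_a(X_i)}h\Big)\le C\log n\sum_{k\ge0}\varphi\Big(\frac{w+kw_0}h\Big)+n\varphi\Big(\frac{t_1}h\Big)\le C_1\varphi\Big(\frac wh\Big)\log n.\tag{7}
$$
The constant $C_1$ does not depend on the choice of the sequence $w$.

**Proof of (b).** Take $w=w(y)$, and let $\mathcal E_{a,e}$ be the event that $\Sigma_a$ contains no point with label $e$. Its probability is at least $\exp(-2wnm_e)=n^{-m_e/y}$. Since $G_0<y$, we have $m(S)/y<r_\beta(S)$ for every nonempty $S$. Lemma 12 provides an empty slab, and (7) gives the bound on $\hat I$. ∎

**Proof of (a) for $\kappa<\infty$.** Take $c_e$ and $s_e$ from Lemma 2. Choose $0<s_e'<s_e$ close to $s_e$, and then $T$ large, so that
$$
\sum_em_e\Psi'(s_e')+C_1\varphi(T)/\kappa<y.
$$
Put $w=Th$. Let $\mathcal E_{a,e}$ be the event that the sum of $\varphi(\ell_a/h)$ over the Poisson points with label $e$ in $\Sigma_a$ is at most $nh\,m_e\Psi'(s_e')$.

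This sum is stochastically dominated by $\Xi_\mu=\sum_z\varphi(z)$, where $z$ ranges over a Poisson process on $\mathbb R$ of intensity $\mu=nh\,m_e$. We have $\log\mathbb E\,e^{-s\Xi_\mu}=-\mu\Psi(s)$. Cramér's theorem for the lower tail (Dembo and Zeitouni, 1998, Theorem 2.2.3) therefore gives, as $\mu\to\infty$,
$$
\mu^{-1}\log\Pr\{\Xi_\mu\le\mu\Psi'(s_e')\}\to-\sup_{s\ge0}\{\Psi(s)-s\Psi'(s_e')\}=-D(s_e').
$$
Since $\kappa D(s_e')<c_e$, we can choose $u_e$ strictly between $\kappa m_eD(s_e')$ and $c_em_e$. Then $\Pr(\mathcal E_{a,e})\ge n^{-u_e}$ for large $n$, and Lemma 2 gives $u(S)<r_\beta(S)$ for every nonempty $S$.

By Lemma 12, w.h.p. all these events occur at some $a\in Q_n$. They remain true for the original sample, because they are decreasing. Together with (7), they give $\hat I(a)<y$. ∎
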